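\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\LOT}{\mathrm{OPT}_L}
\newcommand{\base}{\mathcal{B}}
\newcommand{\mscale}{\mathcal{M}_{\mathrm{scale}}}
\newcommand{\maudit}{\mathcal{M}_{\mathrm{audit}}}

\title{Two Names and One Number:\\ Optimal Predictions for Consumer Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of one item to strategic agents who arrive in random order and whose payments are burnt. Goldner, Mohan, and Tsilivis showed that predicting \emph{who} has the highest value gives constant consistency and robustness, while predicting \emph{how much} that value is does not. We ask what ``how much'' is worth once ``who'' is known, and find that it makes the cost of robustness quadratic instead of linear. With names alone, even the entire ranking, robustness $\rho$ costs at least $\rho$ in consistency. With the top name and the top value up to a factor $K$, the optimal cost is $\Theta(\min\{\rho,K\rho^2\})$. Our main result is the exact trade-off for every $\rho$ below one eighth of the largest attainable robustness. The best consistency is
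\[
\min_{s\ge0}\frac{\rho+(1-\rho)e^s}{1+s}=1-\frac{\rho^2}{2}+O(\rho^3).
\]
An online mechanism attains it from two names and one number, and no prediction of any kind does better, even offline. Deterministic mechanisms achieve the same guarantees up to a vanishing error. This disproves the conjecture of Goldner et al.\ that value predictions give no further advantage.
\end{abstract}

\section{Introduction}

A planner has one item and $n$ applicants with private values $v_1>\dots>v_n$. She can screen them only through ordeals, such as queues or paperwork, which cost the applicant and benefit nobody. Her objective is therefore consumer utility, the winner's value less the cost of the ordeal. Truthful mechanisms lose a factor of order $\log n$ against the first-best $v_1$, although they can obtain a constant fraction of the utility of the best single-price lottery~\cite{HR}.

\paragraph{Mechanisms with Predictions.}
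Goldner, Mohan, and Tsilivis~\cite{GMT} overcome this barrier with an unreliable prediction of the top agent's name. For agents arriving in random order, their deterministic mechanisms earn a constant fraction $\gamma$ of the first-best if the name is right (consistency), and a constant fraction $\rho$ of the best lottery in all cases (robustness). Their theorems give $\gamma$ up to $1/(2e)$ and $\rho$ up to $1/(625e)$. These do not beat the linear trade-off obtained by tossing a coin to decide whether to trust the prediction. They also prove that knowing $v_1$ alone does not remove the logarithmic loss, and conjecture that predicting every agent's value is no better than predicting the top name.

A number that is useless alone may still complement a name. This leads to our question: \emph{how much consistency must be given up for a given robustness, and how little must be predicted to give up no more than that?}

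To see why a number should matter, suppose the predicted winner is said to have value $M$. Usually we give her the item for free, but with probability about $\rho$ we ask her to burn about $\rho M$. If the prediction is right, this costs about $\rho^2M$. If she is willing to pay, her value is at least about $\rho M$, so the free allocation is already good enough for robustness at that scale. If she is not, the item is released with probability about $\rho$, which is also enough. An ordeal that is both rare and small thus does the work of discarding the prediction. The number tells us what ``small'' means.

\paragraph{Our Work.}
Let $\beta^*$ be the best robustness attainable online, a constant between $1/100$ and $1/2$. Define
\[
\Gamma(\rho)=\min_{s\ge0}\frac{\rho+(1-\rho)e^s}{1+s}.
\]
For $0<\rho<\beta^*/8$, the least loss $1-\gamma$ that can be guaranteed for all $n$ is as follows.
\begin{center}
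\begin{tabular}{lll}
\hline
Prediction & Least loss of consistency & \\ \hline
Top name, or even the full ranking & $\Theta(\rho)$, and at least $\rho$ & Theorem~\ref{thm:names}\\
Top name, and $v_1$ within a factor $K$ & $\Theta(\min\{\rho,K\rho^2\})$ & Theorem~\ref{thm:scale}\\
Top two names, and $v_2$ & $1-\Gamma(\rho)\sim\rho^2/2$ & Theorem~\ref{thm:main}\\
Anything, even for offline mechanisms & at least $1-\Gamma(\rho)$ & Theorem~\ref{thm:any}\\ \hline
\end{tabular}
\end{center}
The upper bound in the first row is the coin toss of~\cite{GMT}. As a concrete consequence, for large $n$ a deterministic mechanism has consistency above $1-10^{-6}$ together with more than twice the robustness $1/(625e)$. We do not determine $\beta^*$, or the exact frontier for larger $\rho$.

Section~\ref{sec:tools} shows how to recover after a prediction is refuted, and how to remove randomness. Section~\ref{sec:pred} proves the trade-offs.

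\subsection{Related Work}

\paragraph{Utility Maximization.}
Hartline and Roughgarden~\cite{HR} introduced prior-free money burning, the comparison with lotteries, and the random sampling mechanism that \cite{GMT} moved online. Ezra, Schoepflin, and Shaulker~\cite{ESS} treat multi-parameter settings and find optimal two-agent mechanisms. Qiao and Valiant~\cite{QV} study online posted prices under the name of pen testing. They show that knowing all the values, without names, gives only a $\Theta(\log\log n/\log n)$ fraction of the first-best. Using ordeals to deter low-value claimants is a classical idea~\cite{NZ}.

\paragraph{Predictions.}
Auctions with predictions have been studied for revenue, both offline~\cite{XL} and online~\cite{BGTZ}. In the secretary problem, Fujii and Yoshida~\cite{FY} trust value predictions until an error is observed and then switch algorithms; our restarts follow this pattern. Chen and Tang~\cite{CT} and Balkanski et al.~\cite{BCGY} show that perfect consistency is compatible there with robustness about $0.306$, using predictions about only the top two candidates. Chen and Tang prove that further predictions do not help, and they check the remaining candidates against the predicted second value, as we do.

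\emph{Our work.} A secretary algorithm can inspect the predicted winner for free before accepting her. A truthful mechanism cannot, and in our setting perfect consistency forces zero robustness. The curve $\Gamma$ measures the cost of this inspection.

\section{Preliminaries}

There are $n\ge2$ agents with distinct positive values $v_1>\dots>v_n$. Agent $1$ is the \emph{top} agent. These indices are for the analysis only; the mechanism sees names that carry no information about rank. Agents arrive in uniformly random order. An online mechanism knows $n$, observes each name and bid, and immediately fixes that agent's allocation and payment. An offline mechanism sees all bids first.

All mechanisms are individually rational, make nonnegative charges, and are truthful in expectation over their coins, for every order and all bids of the others. By Myerson's characterization~\cite{Mye}, an agent's allocation probability $x(\cdot)$ is nondecreasing in her bid, and her expected utility at value $v$ is
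\begin{equation}\label{eq:myerson}
u(v)=\int_0^v x(z)\,dz .
\end{equation}
Averaging an online mechanism over the order gives an offline one. When we \emph{offer} a price, the agent buys if her bid strictly exceeds it.

The utility of a mechanism is the expected total utility of the agents. As in~\cite{GMT}, the benchmarks are
\[
\FB=v_1,\qquad
\LOT=\max_{0\le p<v_1}\ \frac{\sum_{i:v_i>p}(v_i-p)}{|\{i:v_i>p\}|}.
\]
We write $\LOT(R)$ for the second benchmark on a subset $R$, with $\LOT(\emptyset)=0$. Note that $\LOT$ is at most $v_1$, at least $v_1-v_2$, and at least the average value. A mechanism is
\begin{itemize}
\item \textbf{$\gamma$-consistent} if its utility is at least $\gamma\,\FB$ whenever the prediction is correct;
\item \textbf{$\rho$-robust} if its utility is at least $\rho\,\LOT$ for every prediction.
\end{itemize}
Our mechanisms need to recognize a named agent only when she arrives. Our impossibility results allow the whole prediction to be given in advance.

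\section{Tools for Online Random Order Arrival}\label{sec:tools}

\subsection{Warm-up: Restarting without Predictions}

Call $\beta$ \emph{attainable} if, for every number of agents, some online mechanism without predictions has utility at least $\beta\,\LOT$. We may assume it ignores names, by renaming the agents at random. Let $\beta^*$ be the supremum of the attainable ratios. Predictions cannot give robustness above $\beta^*$ for all $n$, since one could run the mechanism on a fixed prediction.

\begin{lemma}\label{lem:beta}
The ratio $1/100$ is attainable, and $\beta^*\le1/2$.
\end{lemma}

The proof sharpens the analysis of \cite{HR,GMT} and is in Appendix~\ref{app}. From now on we fix an attainable $\beta$ and a mechanism $\base$ attaining it. To \emph{restart} is to run $\base$ on the agents who have not yet arrived, the item being still available.

We need to know how much of the benchmark survives until a restart. Let $p$ be an optimal lottery price, let $T=\{i:v_i>p\}$ and $k=|T|$, and let $\ell$ be the last member of $T$ to arrive. Suppose we stop at a time determined by past arrivals and coins. Let $R$ be the set of remaining agents (empty if we never stop), and let $A$ be an event determined at that time. Given the past, the order of $R$ is uniform. If $R$ meets $T$, then $\ell$ is uniform in $R\cap T$, just like the winner of the $p$-lottery on $R$. Hence
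\begin{equation}\label{eq:last}
\E[\LOT(R)\mathbf 1_A]\ \ge\ \frac1k\sum_{i\in T}(v_i-p)\Pr[i\in R,\ A\mid \ell=i].
\end{equation}

\begin{lemma}\label{lem:restart}
Let $d$ be an agent other than the top agent.
\begin{enumerate}
\item[(i)] Let $a\ne d$. Suppose that, whenever $d$ precedes $a$, a mechanism restarts immediately after $d$ or earlier. Then restarts contribute at least $\beta\,\LOT/4$ to its utility.
\item[(ii)] If it restarts immediately after $d$ in every order, they contribute at least $\beta\,\LOT/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restarts contribute at least $\beta\,\E[\LOT(R)]$, which we bound by \eqref{eq:last}. Condition on $\ell=i$, where $i\in T\setminus\{d\}$.

Suppose $d\in T$. Then $d$ precedes $i$. It also precedes $a$ with probability at least $1/2$, because in any order with $a$ before $d$ we can swap the two without changing $\ell$. Since $d$ is not the top agent, omitting its term from $\sum_{i\in T}(v_i-p)$ loses at most half of the sum. This gives both claims.

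Suppose $d\notin T$. Generate the order by independent uniform times in $[0,1]$. The time of $i$ is a maximum of $k$ uniforms, so $d$ precedes $i$ with probability at least $1/2$. This gives (ii), and (i) when $a=i$. If $a\notin T$, then $d$ precedes both $a$ and $i$ with probability at least $1/3$. If $a\in T\setminus\{i\}$, that probability is the expected time of $a$, which is $k/(2k+2)\ge1/3$. This gives (i).
\end{proof}

\subsection{Deterministic Online Mechanisms}

A random order can serve as a source of random bits; see Borodin, Karavasilis, and Zhang~\cite{BKZ}. For a single item, a short prefix supplies all the randomness that a truthful mechanism needs.

\begin{lemma}\label{lem:det}
Suppose a prediction names at most two agents, and a correct prediction names the top agent and stays correct when unnamed agents are deleted. If a $\gamma$-consistent, $\rho$-robust online mechanism exists for every $n$, then a deterministic one exists with consistency $\gamma-O(\log n/n)$ and robustness $\rho-O(\log n/n)$.
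\end{lemma}

\begin{proof}
Take $n$ large, and let $L=O(\log n)$ be least with $N:=L!\ge n^2$. Serve none of the first $L$ agents. Convert the relative order of their bids into $\theta\in\{0,1/N,\dots,(N-1)/N\}$. Under truthful bidding, $\theta$ is uniform and independent of the remaining set $R$ and its order. Let $A$ be the event that $R$ contains the named agents. If $A$ fails, serve nobody.

Otherwise, let $x_t$ be the probability that the randomized mechanism, run on $R$, serves its $t$-th arrival. It depends only on the first $t$ names and bids. Put $c_t=\sum_{j<t}x_j$, and serve arrival $t$ exactly when $c_t\le\theta<c_t+x_t$. This rule is online, serves at most one agent, and is monotone in each agent's bid. With threshold payments it is truthful. At every bid, the allocation probability over $\theta$ is within $1/N$ of $x_t$. By \eqref{eq:myerson}, the utility falls by at most $\sum_{i\in R}v_i/N\le\LOT(R)/n$.

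Consistency follows from $\Pr[A]\ge1-2L/n$. For robustness, condition on $\ell=i$. Agent $i$, and each agent outside $T$, is among the first $L$ with probability at most $L/n$. By symmetry, each other member of $T$ is there with probability at most $kL/((k-1)n)\le2L/n$. Thus \eqref{eq:last} gives $\E[\LOT(R)\mathbf 1_A]\ge(1-5L/n)\LOT$.
\end{proof}

The lemma applies to both mechanisms below, so we describe them with coins.

\section{Optimal Trade-offs with Predictions}\label{sec:pred}

Throughout, $a$ is the agent predicted to be first and $b$ is the agent predicted to be second.

\subsection{A Linear Trade-off: Who Alone}

Without a sense of scale, a mechanism that meets one of $a,b$ cannot tell whether the other will be far larger or far smaller.

\begin{theorem}\label{thm:names}
Suppose the prediction is the complete ranking of the agents. For every $n\ge2$, a $\gamma$-consistent and $\rho$-robust online mechanism has $\gamma+\rho\le1$.
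\end{theorem}

\begin{proof}
Fix the prediction, and fix values for the agents other than $a,b$ that agree with it. Define
\begin{equation}\label{eq:fh}
\begin{aligned}
f(z)&=\Pr[a\text{ precedes }b\text{ and }a\text{ is not served}] &&\text{when $a$ bids $z$},\\
h(z)&=\Pr[b\text{ precedes }a\text{ and }b\text{ is served}] &&\text{when $b$ bids $z$}.
\end{aligned}
\end{equation}
As the mechanism is online, neither depends on the bid of the later agent. By truthfulness $f$ is nonincreasing and $h$ is nondecreasing, so they have limits $f_\infty,h_\infty$.

For large $z$, the prediction is correct at $(v_a,v_b)=(z^2,z)$. There $a$ is served with probability at most $1-f(z^2)-h(z)$, so $\gamma\le1-f_\infty-h_\infty$. At $(z,z^2)$, agent $b$ is served with probability at most $f(z)+h(z^2)$, and $\LOT\ge z^2-z$. Hence $\rho\le f_\infty+h_\infty$.
\end{proof}

\subsection{A Quadratic Trade-off: Who and Roughly How Much}

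For $K\ge1$, a \emph{$K$-prediction} is a pair $(a,M)$. It is correct if $a$ is the top agent and $M/K\le v_1\le M$.

\paragraph{Scale Mechanism $\mscale$.}
Let $0<\rho\le\beta/8$, so that $\rho\le1/16$. By default, serve $a$ for free and nobody else. At the start, choose at most one of the following modifications.
\begin{enumerate}
\item With probability $1/2$: if an agent preceding $a$ bids above $M$, restart.
\item With probability $2\rho$: offer the price $M$ to the agents preceding $a$.
\item With probability $2\rho/\beta$: offer $a$ the price $3\rho M$, and restart if she declines.
\end{enumerate}
The probabilities sum to at most $7/8$. The mechanism does not need to know $K$. It is truthful because earlier bids and coins determine whether an agent faces a posted price, no offer, or $\base$.

\begin{theorem}\label{thm:scale}
With a $K$-prediction, $\mscale$ is $\rho$-robust and has consistency at least $1-\frac6\beta\min\{\rho,K\rho^2\}$. Conversely, for every $n\ge2$ and $\rho\in(0,1]$, a $\gamma$-consistent, $\rho$-robust online mechanism has
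\[
1-\gamma\ \ge\ \tfrac1{48}\min\{\rho,K\rho^2\},
\]
even if the $K$-prediction also includes the complete ranking.
\end{theorem}

\begin{proof}
\textbf{Consistency.} On a correct prediction only the third modification has any effect. It loses at most $(2\rho/\beta)\min\{v_1,3\rho M\}$, and $M\le Kv_1$.

\textbf{Robustness.} If some agent other than $a$ and the top agent has value above $M$, the first modification earns $\beta\,\LOT/8\ge\rho\,\LOT$ by Lemma~\ref{lem:restart}(i). Assume there is no such agent. Outside the third modification, $a$ is then served for free whenever she is the top agent or precedes the top agent. This has probability at least $\frac34\cdot\frac12>\frac13$, which suffices if $a$ is the top agent.

Suppose she is not. If $v_a\le3\rho M$, the third modification earns $\rho\,\LOT$ by Lemma~\ref{lem:restart}(ii). If $v_a>3\rho M$, then $a$ gets utility at least $\rho M$, and the second modification gives the top agent $\rho(v_1-M)^+$. The sum is at least $\rho v_1$.

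\textbf{Impossibility.} Put $\varepsilon=1-\gamma$, $M=K$ and $z=\min\{1,\rho K/8\}$. Give the agents other than $a,b$ values below a small $\eta<z$, in the predicted order, and define $f,h$ by \eqref{eq:fh}. Consider three choices of $(v_a,v_b)$.
\begin{itemize}
\item At $(K,K/2)$ the prediction is correct and serving $b$ loses $K/2$. So $h(K/2)\le2\varepsilon$.
\item At $(1,\eta)$ it is also correct. By \eqref{eq:myerson} the utility is at most $1-\int_0^1f+\eta$. So $zf(z)\le\varepsilon+\eta$.
\item At $(z,K/2)$, robustness gives $\rho(K/2-z)\le z+\frac K2\bigl(f(z)+h(K/2)\bigr)$.
\end{itemize}
Together these give $\rho\le4z/K+(3\varepsilon+\eta)/z\le\rho/2+(3\varepsilon+\eta)/z$. Letting $\eta\to0$ yields $\varepsilon\ge\rho z/6$, as required.
\end{proof}

Thus the number starts to help once it is accurate within a factor of about $1/\rho$.

\subsection{An Optimal Prediction: Two Names and One Number}

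We now find the exact trade-off. Using $e^s\ge1+s+s^2/2$ for one direction, and $s=\rho$ for the other, the definition of $\Gamma$ gives
\begin{equation}\label{eq:bounds}
\frac{\rho^2}{2(1+\rho)}\ \le\ 1-\Gamma(\rho)\ \le\ \frac{\rho^2}{2(1-\rho)}\qquad(0<\rho<1).
\end{equation}
We start with the impossibility result. It assumes only that each instance has some prediction that counts as correct.

\begin{theorem}\label{thm:any}
For any prediction model, a $\gamma$-consistent and $\rho$-robust mechanism for $n$ agents, even an offline one, satisfies $\gamma\le\Gamma\bigl((1-\tfrac1n)\rho\bigr)$.
\end{theorem}

\begin{proof}
Fix $s\ge0$ and a small $\eta>0$. Give agent $a$ the value $1+s$ and the others distinct values in $(1-\eta,1)$. Fix a prediction that is correct for this instance. Now vary only the value $v$ of $a$, and let $x(v)$ and $u(v)$ be her allocation probability and utility. The total utility is at most $u(v)+1-x(v)$.

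Put $r=(1-\eta)(1-1/n)\rho$. Robustness against the free lottery gives $u(v)+1-x(v)\ge r$ for all but finitely many $v$. Since $u'=x$ almost everywhere, $e^{-v}(u(v)+1-r)$ is nonincreasing. Hence $u(s)\le(1-r)(e^s-1)$.

Monotonicity of $x$ gives $u(1+s)\le u(s)+x(1+s)$. Consistency at $v=1+s$ therefore implies
\[
\gamma(1+s)\ \le\ u(1+s)+1-x(1+s)\ \le\ u(s)+1\ \le\ r+(1-r)e^s .
\]
Let $\eta\to0$ and minimize over $s$.
\end{proof}

To match this bound we use a prediction $(a,b,m)$, with $a\ne b$ and $m>0$. It is correct if $a$ is first, $b$ is second, and $v_b=m$. We call all other agents \emph{strangers}.

Fix $0<\rho\le\beta/8\le1/16$. Let $\gamma=\Gamma(\rho)$, and let $s$ be the minimizer in its definition. The first-order condition gives
\begin{equation}\label{eq:foc}
\gamma=(1-\rho)e^s,\qquad \gamma s=\rho .
\end{equation}
In particular $\gamma\ge15/16$ and $s\le1/15$.

\subsubsection{The Audit}

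The following rule makes the inequalities in the last proof tight. Define
\[
y(v)=1-\min\{\gamma,\ (1-\rho)e^{v/m}\}.
\]
Let $Q\in[0,\infty]$ be a random price with $\Pr[Q\ge v]=2y(v)$ for all $v>0$. So $Q=0$ with probability $1-2\rho$, $Q=\infty$ with probability $2(1-\gamma)$, and otherwise $0<Q\le sm$.

\paragraph{Audit rule.}
If $a$ arrives after $b$, serve $a$ for free. If $a$ arrives before $b$, offer her $Q$; if she declines, serve $b$ for free. Serve nobody else.

\begin{lemma}\label{lem:audit}
Under the audit rule, if $a$ has value $v$, then $b$ is served with probability $y(v)$. The utility $u(v)$ of $a$ satisfies
\[
u(v)+m\,y(v)=\max\{\rho m,\gamma v\}.
\]
\end{lemma}

\begin{proof}
Agent $a$ precedes $b$ and declines with probability $\frac12\cdot2y(v)$, and otherwise she is served. For $v\le sm$, \eqref{eq:myerson} gives $u(v)=m(1-\rho)(e^{v/m}-1)$, so $u(v)+my(v)=\rho m$. Beyond $sm$, $y$ is constant and $u$ has slope $\gamma$. Finally, $\rho m=\gamma sm$ by \eqref{eq:foc}.
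\end{proof}

\subsubsection{Robustness to Arbitrary Errors}

The audit suffices if only $v_a$ can be mispredicted. For other errors, it is tempting to restart as soon as a bid contradicts the prediction. But Lemma~\ref{lem:audit} leaves no slack when $v_a\le sm$. If $b$'s bid is slightly off and the strangers are worthless, a restart can give up much of the utility of $a$ and gain nothing. We therefore respond to a low bid by $b$ with probability proportional to the error, and to a high bid by $b$ only with posted prices.

\paragraph{Audit Mechanism $\maudit$.}
Draw $\tau$ uniformly from $[0,1]$. Follow the audit rule, subject to at most one of these modes, chosen independently at the start.
\begin{enumerate}
\item \textbf{Restart mode} (probability $1/2$). If, before $a$ arrives, a stranger bids above $m$ or $b$ bids below $\tau m$, abandon the audit and restart.
\item \textbf{Gift mode} (probability $3\rho$). If a stranger preceding both $a$ and $b$ bids above $m$, abandon the audit and serve $b$ for free.
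\item \textbf{Stranger mode} (probability $3\rho$). Offer each stranger preceding $a$ the price $m$. Lower this price to $m/2$ if $b$ has already bid above $m$.
\item \textbf{Runner-up mode} (probability $2\rho$). If $b$ precedes $a$, offer $b$ the price $m$.
\end{enumerate}
The probabilities sum to $1/2+8\rho\le1$. The mechanism is truthful for the same reason as $\mscale$.

\begin{theorem}\label{thm:main}
For every $0<\rho\le\beta/8$ and $n\ge2$, the online mechanism $\maudit$ is $\Gamma(\rho)$-consistent and $\rho$-robust.
\end{theorem}

\begin{proof}
On a correct prediction no mode alters the outcome of the audit, so Lemma~\ref{lem:audit} gives consistency.

For robustness, scale so that $m=1$. Write $v=v_a$, $w=v_b$ and $G=\LOT$. If a stranger other than the top agent has value above $1$, the restart mode earns $\beta G/8\ge\rho G$ by Lemma~\ref{lem:restart}(i). So assume that \emph{a stranger with value above $1$ must be the top agent}. The same lemma, applied with $d=b$ and conditioned on $\tau>w$, shows that
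\begin{equation}\label{eq:lowb}
\text{if $b$ is not the top agent, the restart mode earns at least }(1-w)^+\rho G.
\end{equation}
This utility comes entirely from restarts. Four cases remain.

\paragraph{Case 1. The top agent is $a$.}
No stranger is above $1$. If $a$ precedes $b$ and $Q=0$, then $a$ is served for free in every mode. The utility is at least $(1/2-\rho)v_1\ge\rho G$.

\paragraph{Case 2. The top agent is not $a$, and $v_1\le1$.}
The audit can be altered only when $\tau>w$ and $b$ precedes $a$. On the event $\tau\le w$, agent $a$ collects $w\,u(v)$. In the orders where $a$ precedes $b$, agent $b$ collects $w\,y(v)$. Neither amount involves a restart, and their sum is at least $\rho w$ by Lemma~\ref{lem:audit}. If $b$ is the top agent, then $w\ge G$ and we are done. Otherwise we add \eqref{eq:lowb} and use $G\le1$ to get $\rho w+(1-w)\rho G\ge\rho G$.

\paragraph{Case 3. The top agent is a stranger, and $v_1>1$.}
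She precedes both $a$ and $b$ with probability $1/3$. So the stranger mode earns at least $\rho(v_1-1)$, and the gift mode at least $\rho w$. Put $\bar w=\min\{w,1\}$. Adding \eqref{eq:lowb}, the utility is at least
\[
\rho(v_1-1+\bar w)+(1-\bar w)\rho G\ \ge\ \rho\bar wv_1+(1-\bar w)\rho G\ \ge\ \rho G.
\]

\paragraph{Case 4. The top agent is $b$, and $w>1$.}
The restart and gift modes have no effect. The runner-up mode sells to $b$ with total probability $\rho$. Let $q$ be the total probability that the stranger mode sells to a stranger, necessarily at price $1/2$. Let $H$ be the set of strangers with value above $1/2$, and let $g$ be the average of $v_j-1/2$ over $H$. If $H$ is empty, then $q=0$ and we put $g=0$. Otherwise the buyer is uniform in $H$ by symmetry, and
\[
\rho/2\le q\le3\rho/2 .
\]
Indeed, a sale requires $b$ to precede $a$, and it occurs whenever a fixed member of $H$ arrives after $b$ and before $a$.

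Either kind of sale replaces a free allocation to $a$. The utility is therefore
\begin{align*}
U&=u(v)+w\,y(v)+\rho(w-1-v)+q(g-v)\\
&\ge\max\{\rho,\gamma v\}+\rho(w-1)+qg-(\rho+q)v .
\end{align*}
Note that $\gamma-(\rho+q)\ge25/32$. If $v>1/2$, this gives $U\ge\rho w\ge\rho G$. So let $v\le1/2$, and put $\bar v=\min\{v,s\}\le1/15$ and $D=w-G\ge0$. Since $\max\{\rho,\gamma v\}=\rho+\gamma(v-\bar v)$, we have
\begin{equation}\label{eq:slack}
U-\rho G\ \ge\ \rho D+qg-(\rho+q)\bar v .
\end{equation}

Suppose $H$ is empty. Then $v\le v_2\le1/2$. A lottery with one participant earns at most $w-v$. A lottery with more earns at most $(w+v_2)/2\le w-1/4$. Hence $D\ge\min\{v,1/4\}\ge\bar v$, and the right side of \eqref{eq:slack} is nonnegative.

Suppose $H$ is not empty. We claim that $D+g/2\ge1/4$. If the optimal lottery price is at least $1/2$, then $D\ge1/2$. Otherwise $G$ is at most the average of the values above $1/2$. These belong to $\{b\}\cup H$, so $G\le(w+g+1/2)/2$, and the claim follows from $w>1$. Consequently
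\[
\rho D+qg\ \ge\ \frac\rho4\ >\ \frac{5\rho}2\cdot\frac1{15}\ \ge\ (\rho+q)\bar v ,
\]
and again $U\ge\rho G$.
\end{proof}

\begin{corollary}
For $0<\rho<\beta^*/8$, the best consistency that $\rho$-robust mechanisms can guarantee for all $n$ is exactly $\Gamma(\rho)$. This holds online and offline, and for every prediction that contains the top two names and the second value. Deterministic online mechanisms come within $O(\log n/n)$ in both parameters.
\end{corollary}

\begin{proof}
Choose an attainable $\beta\ge8\rho$, and combine Theorems~\ref{thm:any} and~\ref{thm:main} with Lemma~\ref{lem:det}.
\end{proof}

\paragraph{Comparing names and values.}
A prediction of every agent's value supplies $(a,b,m)$. Take $\beta=1/100$ and $\rho=1/800$. By \eqref{eq:bounds}, $\Gamma(\rho)>1-8\cdot10^{-7}$. For large $n$ we obtain a deterministic mechanism whose consistency and robustness sum to more than $1$. By Theorem~\ref{thm:names}, no online mechanism using names alone can do this, even with randomness. This disproves the conjecture of~\cite{GMT}. It also answers their open problem: value predictions do let deterministic mechanisms beat the linear trade-off.

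\paragraph{Discussion and open directions.}
Below $\beta^*/8$, the frontier is set entirely by the cost of screening one agent. Online arrival and errors about the other agents cost nothing more. This cannot continue for all $\rho$, since online robustness is at most $\beta^*$. Where does the online frontier leave the curve $\Gamma$? It also remains open to find the leading constant in Theorem~\ref{thm:scale}, even for $K=1$. That would tell us exactly what the second name is worth.

\appendix
\section{Proofs from Section~\ref{sec:tools}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
\textbf{Upper bound.} Take two agents and a mechanism that ignores names. Let $x(z)$ be the probability that the first arrival is served when she bids $z$. This function is nondecreasing, so it converges. With values $z$ and $z^2$, the top agent is served with probability at most $(x(z^2)+1-x(z))/2\to1/2$, while $\LOT/z^2\to1$.

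\textbf{Lower bound.} We use the sampling mechanism of \cite{HR,GMT} with a biased coin, and a ruin estimate as in~\cite{FFHK}. A lone agent is served for free. Otherwise, let $S$ be the first $\mathrm{Bin}(n,1/2)$ arrivals, and serve none of them. With probability $0.04$, offer the others the largest value in $S$. With probability $0.96$, offer them an optimal lottery price for $S$. If $S$ is empty, use price $0$.

Each agent lies in $S$ independently with probability $1/2$. Condition on $1\notin S$ and $2\in S$, which has probability $1/4$. Put $\delta_j=v_j-v_{j+1}$, with $v_{n+1}=0$. The first price earns $\delta_1$.

For the second price, let $\bar n_j=|S\cap\{1,\dots,j\}|$ and $n_j=j-\bar n_j$. For $r\in\{2,3\}$, let $E_r$ be the event that $1/r\le n_j/\bar n_j\le r$ for all $j\ge2$. The price has the form $v_{t+1}$ with $t\ge2$. On $E_r$ it earns
\[
\sum_{j\le t}\frac{n_j}{n_t}\delta_j\ \ge\ \frac1{r^2}\sum_{j\le t}\frac{\bar n_j}{\bar n_t}\delta_j\ =\ \frac{\LOT(S)}{r^2}.
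\]
Let $v_{k+1}$ be an optimal price for the full instance. If $k\ge2$, then on $E_r$,
\[
\LOT(S)\ \ge\ \sum_{j=2}^k\frac{\bar n_j}{\bar n_k}\delta_j\ \ge\ \frac1r\sum_{j=2}^k\frac jk\delta_j\ \ge\ \frac{\LOT-\delta_1}r .
\]
If $k=1$, the resulting bound is trivial. So on $E_r$ the second price earns at least $(\LOT-\delta_1)/r^3$.

The walk $Z_j=rn_j-\bar n_j$ starts at $Z_2=r-1$ and moves by $+r$ or $-1$ with equal probability. If $0<z<1$ and $z^r+z^{-1}\le2$, then $z^{Z_j}$ is a supermartingale, so the walk reaches $-1$ with probability at most $z^r$. The same holds for $r\bar n_j-n_j$. Taking $z=0.62$ for $r=2$ and $z=0.55$ for $r=3$ gives $\Pr[E_2]\ge0.23$ and $\Pr[E_3]\ge0.66$. Since $E_2\subseteq E_3$, the utility is at least
\[
\frac14\left(0.04\,\delta_1+0.96\Bigl(\frac{0.23}8+\frac{0.43}{27}\Bigr)(\LOT-\delta_1)\right)\ \ge\ \frac{\LOT}{100}.\qedhere
\]
\end{proof}

\end{document}
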